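# Kernel reconstruction of generic neural fields from their spontaneous activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Brivadis, Chaillet and Auriol is studied on neural fields that receive no probing input. Activation functions are of tanh or logistic type, and time constants and background inputs are constant on each population. Unmeasured populations, if any, are contracting and have known incoming kernels. For a Baire-generic kernel, either square-integrable or continuous, the following is proved for every trajectory and all positive gains: the observer recovers the unknown kernels in Hilbert–Schmidt norm, from every initialization, if and only if the activity does not converge to an equilibrium. Persistence of excitation is not assumed. An example shows that it can fail along trajectories for which the observer converges.

## 1 Introduction

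An adaptive observer can only estimate parameters that leave a trace in the measured signals. This requirement is usually expressed as persistence of excitation, and is met by injecting a sufficiently rich input [14]. In [5], Brivadis, Chaillet and Auriol designed such an observer for the synaptic kernel of a neural field, as an online alternative to offline methods such as [2]. They proved convergence in a weighted norm under an infinite-dimensional excitation condition, and later treated delays [6]. Their simulation in [5] uses a large input whose frequency varies with position, and they report that convergence is lost when this input is removed.

However, the structures that motivate [5, 6] oscillate on their own, as in Parkinson's disease. In this paper, we ask whether this spontaneous activity is enough to reconstruct the kernel. One may expect a negative answer, since the unknown is an arbitrary function of two space variables while the activity may settle on a single closed curve. We show that the answer is positive for a generic kernel, when the activations are of tanh type and the time constants and background inputs are constant on each population. Every trajectory that does not come to rest then makes the unmodified observer converge, and it does so in the unweighted Hilbert–Schmidt norm.

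To our knowledge, convergence of this observer has so far been proved only by assuming excitation. For finite networks with saturations, the recent work [3] produces excitation by means of designed controls. For autonomous finite-dimensional systems that are linear in their parameters, [16] characterizes identifiability from one trajectory by a spanning condition on that trajectory. When the unknown is a general vector field, recurrent motion gives convergence on or near the visited set [11, 13], and global identification requires the trajectory to be a set of uniqueness for the function class [15]. Here the unknown is infinite-dimensional and is recovered entirely, even from a limit cycle.

The proof starts from piecewise constant kernels, for which the field reduces to a finite network. There, excitation is derived from Ax's theorem [4] and from a comparison of the poles of tanh. The latter idea comes from the identifiability theory of neural networks [9, 17]; see [1] for recurrent networks with inputs. The passage to the continuum faces an obstacle known from products of projections [10]: a slowly varying contraction can move the error to ever finer modes while dissipating almost none of it. We bound this transfer independently of the time that the trajectory spends near equilibria.

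**Notation.** The scalar product and norm of a Hilbert space are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\mathcal L$ and $\mathcal L_2$ for spaces of bounded and Hilbert–Schmidt operators, and $fg^*$ for the operator $h\mapsto\langle g,h\rangle f$. A self-adjoint operator $P$ is positive-definite if $\langle Ph,h\rangle>0$ for all $h\neq0$. The closed ball of center $p$ and radius $\rho$ is $B(p,\rho)$. A property is generic if it holds on a dense $G_\delta$ set.

## 2 Problem statement

### 2.1 Functional setting

Let $\Omega$ be a compact metric space with a finite atomless Borel measure of full support, for instance a cube or a circle. We consider $n$ populations, represented by the $n$ copies of $\Omega$ in $D=\Omega\times\{1,\dots,n\}$, and we set $H=L^2(D)$. A kernel $w\in L^2(D^2)$ defines an integral operator $W$ on $H$, with $\|W\|_{\mathcal L}\le\|W\|_{\mathcal L_2}=\|w\|$. The activity obeys

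$$\dot z=F_w(z):=\tau^{-1}\big(-z+WS(z)+u\big),\tag{1}$$

where $S$ and $\tau^{-1}$ act pointwise.

**Assumption 2.1 (Spontaneous regime).** The input $u$ does not depend on time. On each population, $u$ and $\tau>0$ are constant and $S(x)=a+b\tanh(cx+d)$ with $b,c>0$. These constants may differ between populations.

This covers $u=0$, as well as the hyperbolic tangent and the logistic function. The map $F_w$ is globally Lipschitz, so (1) defines a flow of homeomorphisms of $H$.

We say that a solution *comes to rest* if it converges in $H$ as $t\to+\infty$. Its limit is then an equilibrium. A solution that is bounded on the whole of $\mathbb R$ is called a *bounded entire solution*. Periodic orbits and all orbits in a bounded invariant set are of this kind.

### 2.2 Problem formulation

Write $H=X\times Y$ and $z=(z_1,z_2)$, where $z_1$ gathers the unmeasured populations and $z_2$ the measured ones. At least one population is measured. Let $W_{ij}$, $\tau_i$, $u_i$ and $S_i$ be the corresponding blocks, and let $\ell_1$ be the Lipschitz constant of $S_1$. As in [5], the operators $W_{11}$ and $W_{12}$ are known, and $W_2=(W_{21},W_{22})\in\mathcal L_2(H,Y)$ is to be estimated.

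**Assumption 2.2 (Detectability).** It holds that $\ell_1\|W_{11}\|_{\mathcal L}<1$.

This condition, taken from [5], defines an open set of kernels. If all populations are measured, it is void and $W_2=W$. Given gains $\beta,\gamma_1,\gamma_2>0$, the observer of [5] is

$$\left\{\begin{aligned}
\tau_1\dot{\hat z}_1&=-\hat z_1+W_{11}S_1(\hat z_1)+W_{12}S_2(z_2)+u_1,\\
\tau_2\dot{\hat z}_2&=-z_2+\hat W_{21}S_1(\hat z_1)+\hat W_{22}S_2(z_2)+u_2-\tau_2\beta(\hat z_2-z_2),\\
\dot{\hat W}_{21}&=-\gamma_1(\hat z_2-z_2)S_1(\hat z_1)^*,\\
\dot{\hat W}_{22}&=-\gamma_2(\hat z_2-z_2)S_2(z_2)^*.
\end{aligned}\right.\tag{2}$$

Its state $(\hat z,\hat W_2)$ lies in $H\times\mathcal L_2(H,Y)$. Solutions are global, because the first equation is globally Lipschitz and the others are then linear with bounded coefficients.

**Problem 2.3.** Determine the solutions of the autonomous system (1) along which (2) reconstructs $W_2$.

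## 3 Online estimation without probing input

### 3.1 Main result

The following theorem, proved in Section 4, solves Problem 2.3 for generic kernels.

**Theorem 3.1 (Reconstruction or rest).** *Let Assumption 2.1 hold. There is a dense $G_\delta$ set $\mathcal G\subset L^2(D^2)$, whose continuous elements form a dense $G_\delta$ subset of $C(D^2)$ for the uniform norm, with the following property. Let $w\in\mathcal G$ satisfy Assumption 2.2, let $\beta,\gamma_1,\gamma_2>0$, and let $z$ be any solution of (1).*

*(i) If $z$ does not come to rest, then every solution of (2) satisfies*

$$\lim_{t\to+\infty}\|\hat z(t)-z(t)\|=0,\qquad\lim_{t\to+\infty}\|\hat W_2(t)-W_2\|_{\mathcal L_2}=0.$$

*(ii) If $z$ comes to rest then, for each $\hat z_1(0)$, the values of $(\hat z_2(0),\hat W_2(0))$ for which $\hat W_2(t)\to W_2$, even weakly, lie in a proper closed affine subspace.*

The set $\mathcal G$ does not depend on the gains, on the initial state, or on which populations are measured. No exceptional trajectory is discarded. In case (i), the activity may be periodic or chaotic, and it may pause near equilibria for longer and longer times. The lower bound on $\beta$ imposed in [5] is not needed.

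On the other hand, the theorem gives no convergence rate. It also does not decide whether a prescribed kernel, such as the Gaussian one simulated in [5], belongs to $\mathcal G$.

### 3.2 Comparison with persistence of excitation

**Definition 3.2 (Persistence of excitation [5]).** A continuous signal $g:\mathbb R_+\to H$ is persistently exciting if there are $T,\kappa>0$ and a self-adjoint positive-definite $P\in\mathcal L(H)$ such that

$$\int_t^{t+T}\langle g(s),v\rangle^2\,ds\ge\kappa\|Pv\|^2,\qquad\forall t\ge0,\ \forall v\in H.\tag{3}$$

The convergence result of [5] assumes (3) for $g=S(z)$ with a block-diagonal $P$, and concludes that $\|(\hat W_2-W_2)P\|_{\mathcal L_2}\to0$. The next theorem, proved in Section 5.1, describes the excitation that spontaneous activity actually provides.

**Theorem 3.3 (Self-excitation).** *Let Assumption 2.1 hold.*

*(i) Let $w\in\mathcal G$, and let $z$ be a nonconstant bounded entire solution. For every interval $J$ of positive length, the vectors $S(z(t))$, $t\in J$, span a dense subspace of $H$. In particular, $z|_J$ solves (1) for no other kernel in $L^2(D^2)$.*

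*(ii) Suppose that $S=\tanh$, $\tau=1$ and $u=0$. There is a set $\mathcal G'\subset\mathcal G$, which is a dense $G_\delta$ in $L^2(D^2)$, such that the following holds for $w\in\mathcal G'$. Along a bounded entire solution $z$, the signal $S(z)$ is persistently exciting if and only if $z$ is periodic and nonconstant.*

In the setting of (ii), condition (3) thus fails for every weight $P$ along all nonperiodic orbits of an attractor, whereas Theorem 3.1 still applies to them.

### 3.3 Application to an oscillating field

The following example, justified in Section 5.2, shows that sustained activity occurs on an open set of kernels.

**Proposition 3.4 (Sustained activity).** *Let $n=2$, with only the second population measured. Let $S=\tanh$, $\tau=1$ and $u=0$, and consider the spatially constant kernel*

$$w_0=\frac1{|\Omega|}\begin{pmatrix}0&4\\-4&3\end{pmatrix}.$$

*Every $w$ in some $L^2$-neighborhood $\mathcal U$ of $w_0$ satisfies Assumption 2.2 and has the following properties.*

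*(i) The initial states of the solutions that come to rest form a meagre subset of $H$.*

*(ii) Some bounded entire solution is not periodic and does not come to rest.*

For $w\in\mathcal U\cap\mathcal G$, the observer therefore reconstructs $W_2$ from a generic initial activity, with zero input. For $w\in\mathcal U\cap\mathcal G'$, it converges in norm along the solution of (ii), although $S(z)$ is not persistently exciting.

**Remark 3.5.** Genericity cannot be removed from Theorem 3.1. For $w_0$ itself, a nonzero spatially constant solution does not come to rest (see Section 5.2). Yet, if $\hat z_1(0)=z_1(0)$, the observer never updates $\hat W_2$ on functions that have zero mean on each population.

## 4 Proof of Theorem 3.1

### 4.1 Excitation in finite networks

We use two classical results.

- **Ax's theorem** [4]. If $f_1,\dots,f_k$, with $k\ge1$, are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
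- **Dimension of fibers** [12, Chapter I, §8]. Every nonempty fiber of a dominant morphism $\mathcal V\to\mathcal B$ of irreducible complex varieties has dimension at least $\dim\mathcal V-\dim\mathcal B$.

**Lemma 4.1.** *Let $\lambda_1,\dots,\lambda_N>0$ and $\nu\in\mathbb C^N$, and let the $N^2$ real numbers $A_{il}$ be linearly independent over $\mathbb Q$. Let $x$ be a nonconstant holomorphic solution, on a disc, of*

$$\dot x_i=-\lambda_ix_i+\sum_{l=1}^NA_{il}\tanh x_l+\nu_i,\qquad 1\le i\le N,\tag{4}$$

*whose components avoid the poles of $\tanh$. Then $1,\tanh x_1,\dots,\tanh x_N$ are linearly independent over $\mathbb C$.*

*Proof.* We use induction on $N$, the case $N=1$ being clear. Suppose that

$$\sum_{i=1}^Nv_i\tanh x_i=v_0,\qquad(v_1,\dots,v_N)\ne0.\tag{5}$$

The idea is that (5) must also hold along solutions with arbitrarily large inputs. These inputs saturate some neurons and leave a smaller network.

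By avoiding countably many points of the disc, we choose the origin of time so that, for all $i,j$ and all $q\in\mathbb Q$,

$$x_i(0)-qx_j(0)\in\mathrm i\pi\mathbb Q\quad\Longrightarrow\quad x_i-qx_j\text{ is constant}.\tag{6}$$

Set $x^0=x(0)$ and $s^0=\tanh x^0$.

*Step 1: large inputs.* The pair $(s,y)=(\tanh x,\dot x)$ solves the polynomial system

$$\dot s_i=(1-s_i^2)y_i,\qquad\dot y_i=-\lambda_iy_i+\sum_lA_{il}(1-s_l^2)y_l,$$

which does not involve $\nu$. The polynomials vanishing along $(s,y)$ form a prime ideal, which is stable under differentiation along this system. Its zero set $\mathcal V\subset\mathbb C^{2N}$ is therefore irreducible and invariant.

Let $k_0\ge1$ be the dimension of the $\mathbb Q$-span of the $x_i$ modulo constants. The field $\mathbb C(s)=\mathbb C(e^{2x})$ has transcendence degree at most $k_0$. Since $\lambda_i\neq0$, equation (4) gives $\mathbb C(s,y)=\mathbb C(x,e^{2x})$. By Ax's theorem, this field has transcendence degree at least $k_0+1$. Hence the fiber $\{y:(s^0,y)\in\mathcal V\}$ is an affine algebraic set of positive dimension, and so is unbounded.

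We can thus pick a sequence $y^k$ in this fiber and a nonempty set $I$ of indices such that:

- for $i\in I$, we have $|y_i^k|\to\infty$ and $y_i^k/|y_i^k|\to\omega_i$;
- for $i\notin I$, the sequence $y_i^k$ converges.

Let $x^k$ be the solution of

$$\dot x_i^k=y_i^k-\lambda_i(x_i^k-x_i^0)+\sum_lA_{il}(\tanh x_l^k-s_l^0),\qquad x^k(0)=x^0.\tag{7}$$

This is (4) with another input, and $(\tanh x^k,\dot x^k)$ starts in $\mathcal V$. It therefore satisfies every polynomial identity satisfied by $(s,y)$, including (5).

*Step 2: saturation.* Choose $\alpha\in\mathbb C$ of modulus one such that, for each $i\in I$, the line $x_i^0+\mathbb R\alpha\omega_i$ is not vertical and contains no pole of $\tanh$. Only countably many $\alpha$ are excluded. Set $\sigma_i=\operatorname{sign}\operatorname{Re}(\alpha\omega_i)$ and

$$\Sigma_i=\{x_i^0+t\alpha(\omega_i+\zeta):t\in\mathbb R,\ |\zeta|\le\delta\}\quad(i\in I),\qquad\Sigma_i=B(x_i^0,\delta)\quad(i\notin I).$$

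For small $\delta$, these closed sets contain no pole, and $|\tanh|$ is bounded on them by some $K$.

Let $t$ be real with $|t|\le1$. As long as all $|\tanh x_l^k|$ remain at most $K+1$ on the segment from $0$ to $\alpha t$, variation of constants in (7) gives

$$x_i^k(\alpha t)=x_i^0+\alpha t\big(y_i^k(1+O(t))+O(1)\big),\tag{8}$$

uniformly in $k$. For $|t|\le T$, with $T$ small and $k$ large, (8) places $x_i^k(\alpha t)$ in $\Sigma_i$, where the bound improves to $K$. By continuation, $x^k$ exists along $\alpha[-T,T]$ and satisfies (8) there. In particular,

$$\lim_{k\to\infty}\tanh x_i^k(\alpha t)=\operatorname{sign}(t)\,\sigma_i,\qquad i\in I,\quad0<|t|\le T.\tag{9}$$

The components $x_i^k(\alpha\,\cdot)$ with $i\notin I$ are uniformly Lipschitz. After extracting a subsequence, they converge uniformly on $[-T,T]$.

*Step 3: $v_i=0$ for all $i\in I$.* Otherwise $m_k=\max_{v_i\ne0}|y_i^k|$ tends to infinity. Along a subsequence, $y_i^k/m_k\to\theta_i$ whenever $v_i\ne0$, and some $\theta_i$ is nonzero. Evaluating (5) along $x^k$ at time $\zeta/m_k$ and using (8), we get

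$$\sum_{v_i\ne0}v_i\tanh(x_i^0+\zeta\theta_i)=v_0$$

for $\zeta\in\alpha\mathbb R$. This is then an identity between meromorphic functions of $\zeta$.

Fix $i$ with $\theta_i\ne0$, so that $i\in I$. The $i$-th term has infinitely many poles, and each must be a pole of another term. Hence it shares two poles with the $j$-th term, for some $j\ne i$. It follows that $q=\theta_i/\theta_j$ is rational and that $x_i^0-qx_j^0\in\mathrm i\pi\mathbb Q$. By (6), $y_i=qy_j$ identically.

This polynomial identity passes to $x^k$. Thus $y_i^k=qy_j^k$ and $x_i^k-x_i^0=q(x_j^k-x_j^0)$, and (7) yields

$$(\lambda_i-\lambda_j)(x_i^k-x_i^0)=\sum_l(A_{il}-qA_{jl})(\tanh x_l^k-s_l^0).$$

At time $\alpha T$, the right-hand side is bounded while $|x_i^k|\to\infty$. Hence $\lambda_i=\lambda_j$, and the right-hand side vanishes identically. Evaluate it at $\alpha t$, let $k\to\infty$, and then let $t\to0^\pm$. By (8) and (9), the difference of the two limits gives

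$$\sum_{l\in I}\sigma_l(A_{il}-qA_{jl})=0.$$

This contradicts the rational independence of the entries of $A$.

*Step 4: reduction.* By Step 3, the complement $I^c$ is nonempty, and (5) involves only indices in $I^c$. Pass to the limit in the integral form of (7) for these indices, using (9) and dominated convergence. On the two halves of $\alpha[-T,T]$, we obtain two solutions $x^\pm$ of networks of the form (4), with matrix $(A_{il})_{i,l\in I^c}$. Each extends holomorphically to a disc around $0$ and satisfies (5) there. Moreover,

$$\dot x_i^+(0)-\dot x_i^-(0)=2\sum_{l\in I}A_{il}\sigma_l\ne0,\qquad i\in I^c.$$

So one of them is nonconstant, which contradicts the induction hypothesis. ∎

### 4.2 Step kernels and their perturbations

Fix nested finite Borel partitions $\mathcal P_j$ of $D$ whose mesh tends to zero, with $\mathcal P_0$ the partition into populations. Cells of measure zero are discarded. Let $V_j\subset H$ be the space of functions that are constant on each cell of $\mathcal P_j$. The union of the $V_j$ is dense in $H$.

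A *step kernel of level $j$* is a kernel $w_0$ that is constant on products of cells of $\mathcal P_j$. Given such a kernel, we write $V=V_j$, we let $\Pi$ be the orthogonal projection onto $V$, and we set $Q=\mathrm{Id}-\Pi$. Then $W_0=\Pi W_0\Pi$ and $S(V)\subset V$, and $\Pi$ commutes with multiplication by elements of $V$. The space $V$ is invariant under the flow of $F_{w_0}$ and contains all its equilibria.

Let $M\in\mathbb R^{N\times N}$ be the matrix of $W_0|_V$ in the basis of indicator functions. Indexing the constants of Assumption 2.1 by cells, the change of variables $x_i=c_iz_i+d_i$ turns the dynamics on $V$ into (4), with

$$\lambda_i=1/\tau_i,\qquad A_{il}=c_ib_lM_{il}/\tau_i.$$

We call $w_0$ *hyperbolic* if all equilibria of this finite system are hyperbolic. They are then finitely many, since they are isolated and form a compact set. We call $w_0$ *regular* if, in addition, the $A_{il}$ are linearly independent over $\mathbb Q$. Real solutions are analytic, so Lemma 4.1 gives the following property.

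> **(E)** If $w_0$ is regular and $\zeta(\cdot)$ is a nonconstant solution in $V$, then the values of $S(\zeta(\cdot))$ on any interval of positive length span $V$.

**Lemma 4.2.** *At each level, Lebesgue-almost every step kernel is regular.*

*Proof.* Rational independence fails only on countably many hyperplanes, so it remains to treat hyperbolicity.

The Jacobian at $z\in\mathbb R^N$ is $J=\tau^{-1}(-\mathrm{Id}+MS'(z))$. Let $\Delta(J)=\prod_{k,l}(\mu_k+\mu_l)$, where the $\mu_k$ are its eigenvalues. This is a polynomial in $J$, and $J$ is hyperbolic if $\Delta(J)\ne0$. For fixed $z$, the map $M\mapsto J$ is an affine bijection, so $\Delta(J)\ne0$ for almost every $M$. Any countable set of values of $z$ can therefore be ignored.

Set $f(z)=S'(z)^{-1}S(z)$ and $h(z)=\tau^{-1}(z-u-f(z))$. Then $z$ is an equilibrium if and only if $Jf(z)=h(z)$. The map $f$ has at most one zero. The map $h$ has countably many, because $h_i$ is an analytic function of $z_i$ whose derivative $\tau_i^{-1}S_iS_i''/(S_i')^2$ is not identically zero.

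Over the open set where $f\ne0$ and $h\ne0$, the pairs $(z,M)$ satisfying $Jf=h$ form an affine bundle of total dimension $N^2$. On no fiber does $\Delta$ vanish identically:

- if $h$ is a multiple of $f$, take $J$ to be that multiple of the identity;
- otherwise, take $Jf=h$, $Jh=2h-f$, and $J=\mathrm{Id}$ on a complementary subspace, so that all eigenvalues equal $1$.

By Fubini's theorem, $\{\Delta=0\}$ is a null subset of the bundle. Its image under the smooth map $(z,M)\mapsto M$, between manifolds of equal dimension, is also null. ∎

The next lemma is a classical dichotomy estimate (see [7]). We give the proof because $S$ is not Fréchet differentiable on $H$.

**Lemma 4.3.** *Let $w_0$ be a hyperbolic step kernel, with set of equilibria $E$. There are $\rho,C,\eta_0>0$ and $\mu\in(0,1/\max\tau]$ such that the balls $B(p,\rho)$, $p\in E$, are disjoint and the following holds whenever $\|w-w_0\|\le\eta\le\eta_0$.*

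*(i) Each $B(p,\rho)$ contains an equilibrium $p_w$ of (1) with $\|p_w-p\|\le C\eta\|S(p)\|$.*

*(ii) Any solution that stays in $B(p,\rho)$ during $[t_-,t_+]$ satisfies, on this interval,*

$$\|z(t)-p_w\|\le C\big(e^{-\mu(t-t_-)}+e^{-\mu(t_+-t)}\big).\tag{10}$$

*(iii) Any solution that comes to rest converges exponentially to some $p_w$.*

*Proof.* Fix $p\in E$ and let $L=\tau^{-1}(-\mathrm{Id}+W_0S'(p))$. This operator is the Jacobian on $V$ and equals $-\tau^{-1}$ on $V^\perp$. For suitable $K$ and $\mu$, its stable and unstable projections therefore satisfy

$$\|e^{tL}\pi_s\|\le Ke^{-2\mu t},\qquad\|e^{-tL}\pi_u\|\le Ke^{-2\mu t},\qquad t\ge0.$$

Write $F_w(z)=L(z-p)+\mathcal N(z)$, with

$$\tau\mathcal N(z)=W_0\big(S(z)-S(p)-S'(p)(z-p)\big)+(W-W_0)S(z).$$

The operator $W_0$ is bounded from $L^1$ to $H$, and we have pointwise

$$|S(z)-S(z')-S'(p)(z-z')|\le C(|z-p|+|z'-p|)\,|z-z'|.$$

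By the Cauchy–Schwarz inequality, $\mathcal N$ has a Lipschitz constant $\theta\le C(\rho+\eta)$ on $B(p,\rho)$. Also $\|\mathcal N(p)\|\le C\eta\|S(p)\|$. Choose $\rho$, and then $\eta_0$, so small that $K\theta\le\mu/4$ and that $z\mapsto p-L^{-1}\mathcal N(z)$ is a contraction of $B(p,\rho)$ with ratio at most $1/2$. Its fixed point gives (i).

Let $h$ be the difference of two solutions that stay in the ball during $[t_-,t_+]$, and set

$$\psi(t)=e^{-\mu(t-t_-)}\|\pi_sh(t_-)\|+e^{-\mu(t_+-t)}\|\pi_uh(t_+)\|.$$

Integrating $\pi_sh$ forward and $\pi_uh$ backward gives $\|h\|\le K\psi+\mathcal T\|h\|$, where

$$\mathcal T\phi(t)=K\theta\int_{t_-}^{t_+}e^{-2\mu|t-s|}\phi(s)\,ds.$$

This positive operator has norm at most $1/4$ for the uniform norm. Moreover $\mathcal T\psi\le\psi/2$, because $\psi(s)\le e^{\mu|t-s|}\psi(t)$. Iterating the inequality, we obtain

$$\|h(t)\|\le2K\psi(t).\tag{11}$$

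Taking $p_w$ as the second solution proves (ii).

Finally, any equilibrium $z=WS(z)+u$ satisfies $\|z\|\le C$, $\|Qz\|\le C\eta$ and $\|F_{w_0}(\Pi z)\|\le C\eta$. By compactness in $V$, it lies in the interior of one of the balls if $\eta_0$ is small. A solution converging to it eventually stays in that ball. Letting $t_+\to+\infty$ in (10) gives (iii). ∎

### 4.3 The estimation error near a regular kernel

As shown in Section 4.4, each row of the estimation error is governed by a system of the form

$$\dot e=-\beta e+\langle v,g(t)\rangle,\qquad\dot v=-e\,g(t),\qquad\xi=(e,v)\in\mathbb R\times H,\tag{12}$$

where $g$ is bounded and continuous. Since $\frac d{dt}\|\xi\|^2=-2\beta e^2$, its propagator $\Phi_g(t,s)$ has norm at most $1$ for $t\ge s$. Duhamel's formula then gives

$$\|\Phi_g(t,s)-\Phi_{g'}(t,s)\|_{\mathcal L}\le\int_s^t\|g-g'\|.\tag{13}$$

Given a solution $z$ of (1), we remove the free decay of its initial state by setting

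$$z^\flat(t)=z(t)-e^{-t/\tau}z(0)=\int_0^t\tau^{-1}e^{-(t-s)/\tau}\big(WS(z(s))+u\big)\,ds.\tag{14}$$

The following estimate is the central step of the proof.

**Proposition 4.4.** *Let $w_0$ be a regular step kernel and let $m\ge1$. There is $\eta=\eta(w_0,m)\in(0,\eta_0]$ such that the following holds whenever $\|w-w_0\|<\eta$.*

*(i) Let $z$ be a solution with $\|z(0)\|\le m$ that does not come to rest. Let $\beta\in[1/m,m]$, let $\Gamma\in V_0$ take values in $[1/m,m]$, and set $g=\Gamma S(z^\flat)$. Then every solution of (12) with $\xi(0)\in\mathbb R\times V$ satisfies*

$$\lim_{t\to+\infty}\|\xi(t)\|\le\|\xi(0)\|/m.$$

*(ii) Let $z$ be a bounded entire solution with $\|\dot z(0)\|\ge1/m$. If $v\in H$ is orthogonal to $S(z(t))$ for all $t\in[0,1/m]$, then $\|\Pi v\|\le\|v\|/m$.*

*Proof.* Throughout, $\eta<1$ is small, and constants depend only on $w_0$, $m$ and the data of Assumption 2.1. For (i), we may assume that $\|\xi(0)\|=1$.

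*Step 1: distance to $V$.* By (14), $\|z(t)\|\le R$ for some constant $R$. Since $QW_0=0$ and $Qu=0$, we also have $\|Qz^\flat(t)\|\le C\eta$. As $\Gamma S(\Pi z^\flat)\in V$, it follows that

$$\|Qg(t)\|\le C\eta,\qquad t\ge0.\tag{15}$$

Set $t_0=(\max\tau)\log(1/\eta)$. For $t\ge t_0$, both $\|z(t)-z^\flat(t)\|$ and $\|Qz(t)\|$ are at most $C\eta$. Define

$$t_{k+1}=\min\{t\ge t_k+1:\operatorname{dist}(z(t),E)\ge\rho\},\qquad k\ge0.$$

These times are finite. Otherwise $z$ would eventually stay in one ball $B(p,\rho)$, and would come to rest by (10). Note that we have no upper bound on $t_{k+1}-t_k$.

*Step 2: dissipation away from equilibria.* Consider the compact set

$$\mathcal K=\{\zeta\in V:\|\zeta\|\le R,\ \operatorname{dist}(\zeta,E)\ge\rho/2\}.$$

For $\zeta\in\mathcal K$, let $\zeta(\cdot)$ be the solution with kernel $w_0$ starting from $\zeta$, and set $g_\zeta=\Gamma S(\zeta(\cdot))$. The operator $\Phi_{g_\zeta}(1,0)$ maps $\mathbb R\times V$ into itself.

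Suppose that it preserves the norm of a vector in this space. The corresponding solution then has $e=0$ on $[0,1]$, so $v$ is constant and orthogonal to $g_\zeta$ on $[0,1]$. By (E), $v=0$. By compactness in $(\zeta,\beta,\Gamma)$, the norms of these operators on $\mathbb R\times V$ are thus bounded by some $\kappa_0<1$.

For $k\ge1$ and small $\eta$, the point $\zeta=\Pi z(t_k)$ belongs to $\mathcal K$. Grönwall's inequality gives $\|g(t_k+s)-g_\zeta(s)\|\le C\eta$ for $s\in[0,1]$. By (13),

$$\|\xi(t_{k+1})\|\le\|\xi(t_k+1)\|\le\kappa_0\|\xi(t_k)\|+\|Qv(t_k)\|+C\eta.\tag{16}$$

*Step 3: transfer to fine modes.* We claim that

$$\|Qv(t_k)\|\le Ck\sqrt\eta,\qquad k\ge1.\tag{17}$$

Recall that $Qv(0)=0$ and $|e|\le1$. By (15), $Qv$ changes by at most $C\eta t_0\le C\sqrt\eta$ during $[0,t_0]$, and by at most $C\eta$ during each $[t_k,t_k+1]$.

It remains to consider a nondegenerate interval $[t_-,t_+]=[t_k+1,t_{k+1}]$, during which $z$ stays in one ball $B(p,\rho)$. Integrating (15) is useless here, since the interval may be arbitrarily long. Instead, we modify $Q$ so that it annihilates $g_*=\Gamma S(p_w)$.

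If $S(p)=0$, then $g_*=0$ by Lemma 4.3(i), and we set $Q_*=Q$. Otherwise, $\|\Pi g_*\|$ is bounded below and $\|Qg_*\|\le C\eta$, and we set

$$Q_*=Q-\frac{(Qg_*)(\Pi g_*)^*}{\|\Pi g_*\|^2}.$$

In both cases, $Q_*g_*=0$ and $\|Q_*-Q\|_{\mathcal L}\le C\eta$. We therefore have two bounds on $[t_-,t_+]$:

$$\|Q_*g(t)\|\le C\eta,\qquad\|Q_*g(t)\|=\|Q_*(g(t)-g_*)\|\le C\big(e^{-\mu(t-t_-)}+e^{-\mu(t_+-t)}\big).$$

The first follows from (15). The second follows from (10) and from $\|z(t)-z^\flat(t)\|\le me^{-\mu t}$. Their geometric mean yields

$$\int_{t_-}^{t_+}\|Q_*g(t)\|\,dt\le C\sqrt\eta,$$

whatever the length of the interval. Since $\frac d{dt}Q_*v=-e\,Q_*g$, we get $\|Qv(t_+)-Qv(t_-)\|\le C\sqrt\eta$. This proves (17).

*Step 4: conclusion of (i).* Combining (16) and (17), we obtain

$$\lim_{t\to+\infty}\|\xi(t)\|\le\kappa_0^k+Ck^2\sqrt\eta,\qquad k\ge1.$$

It suffices to choose first $k$ large and then $\eta$ small.

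*Step 5: proof of (ii).* A bounded entire solution equals the integral in (14) with lower limit $-\infty$. Hence $\|z(t)\|\le C$ and $\|Qz(t)\|\le C\eta$ on $\mathbb R$. For small $\eta$, the point $\zeta=\Pi z(0)$ thus lies in a fixed compact subset of $V$ on which $\|F_{w_0}\|\ge1/(2m)$. By (E) and compactness, there is a constant $c_0>0$ such that

$$c_0\|\Pi v\|\le\max_{t\in[0,1/m]}|\langle v,S(\zeta(t))\rangle|=\max_{t\in[0,1/m]}|\langle v,S(\zeta(t))-S(z(t))\rangle|.$$

By Grönwall's inequality, the last term is at most $C\eta\|v\|$. This proves (ii) for small $\eta$. ∎

### 4.4 Proof that the observer converges

*Construction of $\mathcal G$.* For each integer $m\ge1$, let $\mathcal O_m$ be the union of the open balls $\{\|w-w_0\|<\eta(w_0,m)\}$, over all levels $j\ge m$ and all regular step kernels $w_0$ of level $j$. This set is open in $L^2(D^2)$, and it is dense by Lemma 4.2.

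Its continuous elements are also dense in $C(D^2)$. Indeed, let $w$ be continuous and let $\varepsilon>0$. By uniform continuity and Lemma 4.2, some regular step kernel $w_0$ of level at least $m$ satisfies $|w_0-w|\le\varepsilon$ almost everywhere. The function $w_0-w$ is an $L^2$-limit of continuous functions bounded by $\varepsilon$. So $\mathcal O_m$ contains a continuous kernel within uniform distance $\varepsilon$ of $w$.

By Baire's theorem in each of the two spaces, $\mathcal G=\bigcap_m\mathcal O_m$ has the stated topological properties.

*Convergence of one row.* Let $w\in\mathcal G$, and let $z$ be a solution that does not come to rest. Fix $\beta>0$ and a positive $\Gamma\in V_0$, and set $g=\Gamma S(z^\flat)$.

If $\xi\in\mathbb R\times V_j$ for some $j$, then Proposition 4.4(i) applies for all large $m$, so $\Phi_g(t,0)\xi\to0$. By density, this holds for all $\xi\in\mathbb R\times H$. Since $\Phi_g(s,0)$ is invertible, $\Phi_g(t,s)\to0$ strongly for every $s$.

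The same is true for any bounded continuous $g'$ with $\int_0^\infty\|g-g'\|<\infty$. Indeed, by (13), every solution of (12) associated with $g'$ satisfies

$$\lim_{t\to+\infty}\|\xi(t)\|\le\|\xi(0)\|\int_s^\infty\|g-g'\|\qquad\text{for all }s\ge0.$$

*Convergence of the full error.* Set $\tilde z=\hat z-z$ and $\tilde W=\hat W_2-W_2$. We have

$$\tfrac12\tfrac d{dt}\langle\tau_1\tilde z_1,\tilde z_1\rangle\le-\big(1-\ell_1\|W_{11}\|_{\mathcal L}\big)\|\tilde z_1\|^2,$$

so $\tilde z_1\to0$ exponentially by Assumption 2.2. The signal $\hat s=(S_1(\hat z_1),S_2(z_2))$ therefore differs from $S(z^\flat)$ by an integrable function.

Let $\gamma\in V_0$ equal $\gamma_1$ on the unmeasured populations and $\gamma_2$ on the others. Then

$$\dot{\tilde z}_2=-\beta\tilde z_2+\tau_2^{-1}\tilde W\hat s+f,\qquad\dot{\tilde W}=-\tilde z_2(\gamma\hat s)^*,\tag{18}$$

where $f=\tau_2^{-1}W_{21}(S_1(\hat z_1)-S_1(z_1))$ is integrable.

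Take a Hilbert basis $(\varphi_k)$ of $Y$ such that each $\varphi_k$ is supported in one population, with time constant $\tau^{(k)}$. Set

$$e_k=\langle\tilde z_2,\varphi_k\rangle,\qquad v_k=(\tau^{(k)}\gamma)^{-1/2}\tilde W^*\varphi_k.$$

The quantity $\sum_k(e_k^2+\|v_k\|^2)$ is equivalent to $\|\tilde z_2\|^2+\|\tilde W\|_{\mathcal L_2}^2$.

When $f$ is replaced by $0$, each pair $(e_k,v_k)$ solves (12) with $g=(\gamma/\tau^{(k)})^{1/2}\hat s$. Each term of the sum then decreases to zero, and so does the sum, by dominated convergence. The propagator of (18) is thus uniformly bounded and tends strongly to zero, from any initial time. Since $f$ is integrable, Duhamel's formula and dominated convergence give $(\tilde z_2,\tilde W)\to0$ in $Y\times\mathcal L_2(H,Y)$. This proves Theorem 3.1(i).

### 4.5 Proof that the observer fails at rest

Let $w\in\mathcal G$, and suppose that $z$ comes to rest. By Lemma 4.3(iii), it does so exponentially. Fix $\hat z_1(0)$ and one index $k$. The signal $g=(\gamma/\tau^{(k)})^{1/2}\hat s$ converges exponentially to some $g_*$.

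Choose a unit vector $v_*\perp g_*$ and a time $T$ such that $\int_T^\infty\|g-g_*\|\le1/2$. The solution of (12) with $\xi(T)=(0,v_*)$ satisfies, for $t\ge T$,

$$\Big|\tfrac d{dt}\langle v,v_*\rangle\Big|\le\|g-g_*\|,\qquad\text{hence}\qquad\langle v(t),v_*\rangle\ge\tfrac12.$$

Extending it back to time $0$, we obtain a solution of (18) with $f=0$ whose component $\tilde W$ does not tend weakly to zero.

The solutions of (18) depend affinely on their initial values, with uniformly bounded linear part. The initial values for which $\tilde W\to0$ weakly therefore form a closed affine subspace, or the empty set. By the above, they do not form the whole space. This proves Theorem 3.1(ii). ∎

## 5 Proofs of the complementary results

### 5.1 Proof of Theorem 3.3

(i) After a time shift, $J$ contains $[0,1/m]$ for all large $m$. Since $z$ is nonconstant, $\dot z(0)\ne0$. Let $v$ be orthogonal to $S(z(t))$ for all $t\in J$. For all large $m$, Proposition 4.4(ii) shows that the projection of $v$ onto $V_m$ has norm at most $\|v\|/m$. Hence $v=0$.

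If $z|_J$ also solves (1) with kernel $w'$, then $W-W'$ vanishes on a dense subspace, so $w'=w$.

(ii) Identify $L^2(D^2)$ with $L^2(D;H)$. Given an open ball of $H$, consider the kernels whose rows $w(r,\cdot)$ lie in this ball for a set of $r$ of positive measure. They form an open set. This set is dense, because a kernel can be modified on an arbitrarily small set of rows.

Let $\mathcal G'$ be the intersection of $\mathcal G$ with these sets, over a countable base of balls. For $w\in\mathcal G'$, the rows remain dense in $H$ after the removal of any null set of $r$.

If $z$ is nonconstant with period $T$, then (3) holds with $\kappa=1$ and $P^2=\int_0^TS(z)S(z)^*dt$. This operator is positive-definite by (i). If $z$ is constant, then (3) fails for any nonzero $v\perp S(z)$.

Now let $z$ be a nonperiodic bounded entire solution, and suppose that (3) holds for $g=\tanh z$. Fix a unit vector $h_0$. For all $v\in H$ and $t\ge0$,

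$$|\langle Ph_0,v\rangle|\le\kappa^{-1/2}\|\langle g(\cdot),v\rangle\|_{L^2(t,t+T)}.$$

By the Riesz representation theorem, $Ph_0=\int_t^{t+T}\psi_t(s)g(s)\,ds$ for some $\psi_t\in L^2(t,t+T)$. Here $\psi_t\neq0$ because $Ph_0\neq0$. Subtracting the representations for $t=0$ and $t=T$, we find a nonzero $\psi\in L^2(0,2T)$ such that $\int_0^{2T}\psi g=0$.

We rule this out by an argument in the spirit of Cybenko's discriminatory functions [8]. Write $z=W\chi$, where $\chi(t)=\int_{-\infty}^te^{s-t}\tanh z(s)\,ds$. Then $z(t,r)=\langle w(r,\cdot),\chi(t)\rangle$. By density of the rows and continuity,

$$\int_0^{2T}\psi(t)\tanh\langle h,\chi(t)\rangle\,dt=0,\qquad\forall h\in H.$$

All odd Taylor coefficients of $\tanh$ at $0$ are nonzero. Rescaling $h$, we get $\int_0^{2T}\psi\,\langle h,\chi\rangle^{2k+1}=0$ for all $k\geq 0$, and hence $\int_0^{2T}\psi\sin\langle h,\chi\rangle=0$. The images of the signed measure $\psi(t)\,dt$ under $\chi$ and under $-\chi$ thus have the same Fourier transform. They are therefore equal.

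Since $z$ is not periodic, it is injective. Moreover, $z(t)=-z(t')$ never occurs. Indeed, $-z$ is also a solution, so this equality would make $z$ periodic if $t\ne t'$, and zero if $t=t'$. It follows that $\chi$ is injective and that $\chi([0,2T])$ is disjoint from $-\chi([0,2T])$. The two image measures must then vanish, which forces $\psi=0$. This is a contradiction. ∎

### 5.2 Proof of Proposition 3.4

The kernel $w_0$ is a step kernel of level $0$. At an equilibrium, $s=\tanh z_2$ satisfies $z_1=4s$ and $z_2=3s-4\tanh(4s)$. If $s\in(0,1)$, concavity gives $\tanh(4s)\ge s\tanh4>3s/4$. Then $z_2<0$, which is absurd. By symmetry, $0$ is the only equilibrium.

The Jacobian on $V$ at $0$ has trace $1$ and determinant $14$, so $0$ is a hyperbolic source in $V$. In particular, no nonzero solution in $V$ comes to rest, as claimed in Remark 3.5.

Lemma 4.3 applies with $p_w=0$, $\pi_u=\Pi$ and $\pi_s=Q$. Let $\|w-w_0\|\le\eta$ with $\eta$ small. Assumption 2.2 holds because $\|W_{11}\|_{\mathcal L}\le\eta$.

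(i) Let $Z$ be the closed set of initial states whose solution stays in $B(0,\rho)$ for all $t\ge0$. By (11) with $t_-=0$ and $t_+\to+\infty$, two points of $Z$ with the same image under $Q$ coincide. So $Z$ has empty interior. The initial state of a solution that comes to rest lies in the preimage of $Z$ under the time-$k$ flow, for some integer $k$. These maps are homeomorphisms, so such states form a meagre set.

(ii) We construct an orbit leaving the origin by Perron's method. For small $\zeta\in V\setminus\{0\}$, consider the equation

$$z(t)=e^{tL}\zeta-\int_t^0e^{(t-s)L}\Pi\mathcal N(z(s))\,ds+\int_{-\infty}^te^{(t-s)L}Q\mathcal N(z(s))\,ds,\qquad t\le0.$$

Since $\mathcal N(0)=0$ and $K\theta\le\mu/4$, the contraction principle gives a solution with values in $B(0,\rho)$. It extends to a bounded entire solution of (1), with $\Pi z(0)=\zeta\ne0$.

By (10), $z(t)\to0$ as $t\to-\infty$, so $z$ is not periodic. It must also leave $B(0,\rho)$, since otherwise (10) would give $z=0$.

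As in Step 5 of Proposition 4.4, we have $\|Qz\|\le C\eta$. Hence $\frac d{dt}\Pi z=F_{w_0}(\Pi z)+O(\eta)$. Fix an ellipse in $V$ around the source, contained in $B(0,\rho/4)$, along which $F_{w_0}$ points strictly outward. For small $\eta$, the point $\Pi z$ is outside this ellipse when $z$ leaves $B(0,\rho)$, and it cannot cross the ellipse inward. So $z$ does not converge to $0$. By Lemma 4.3(iii), it does not come to rest. ∎

## 6 Conclusion

We have shown that the observer of [5] needs no probing input on a generic neural field with tanh-type activations, provided that time constants and background inputs are constant on each population and that unmeasured populations are contracting. Its convergence in Hilbert–Schmidt norm from every initialization is then equivalent to the activity not coming to rest. This criterion covers trajectories along which the excitation condition of [5] fails for every weight.

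The result is qualitative and concerns noiseless measurements. It remains open whether it holds generically among smooth kernels, or with spatially varying time constants. Delayed neural fields [6] would require a different argument, since their step kernels do not reduce to ordinary differential equations.
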